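# Phase Retrieval using Alternating Minimization has a Forbidden Band of Batch Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Netrapalli, Jain and Sanghavi proved that alternating minimization recovers a vector in $\mathbb C^n$ from the magnitudes of Gaussian measurements, provided it starts well and each iteration receives a large enough batch of new measurements. We ask exactly which batch sizes $m$ work. The answer is not monotone in $m$.

Let $\kappa_*=4(16-\pi^2)/(5\pi^2)=0.4969\ldots$. If $|m/n-1|>\kappa_*$, the algorithm converges from every initial direction, and we find its sample complexity with the exact leading constants. If $1/3<|m/n-1|<\kappa_*$, it converges from a warm start but is trapped for exponential time from a random one. If $|m/n-1|<1/3$, the solution repels the iterates. The threshold $1/3$ remains sharp when the batches are drawn from one fixed set of $O(n)$ measurements.

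## 1 Introduction

Phase retrieval asks for $x_\star\in\mathbb C^n$, up to a global phase, given $y_i=|\langle a_i,x_\star\rangle|$. Alternating minimization attaches the phases predicted by the current estimate to the observed magnitudes and solves the resulting least squares problem. Its first recovery guarantee, due to Netrapalli, Jain and Sanghavi [1], uses Gaussian $a_i$ and *resampling*: each iteration reads $m$ measurements that it has not seen before.

Resampling gives the method a parameter, the batch size $m$. The analysis in [1] takes $m/n$ large. We determine what happens at every limiting ratio other than the four boundary values below.

| $m/n$ | Behaviour |
|---|---|
| below $0.5030\ldots$, including $m=1$ | converges from every direction |
| $0.5030\ldots$ to $2/3$ | needs a warm start |
| $2/3$ to $4/3$ | the solution repels |
| $4/3$ to $1.4969\ldots$ | needs a warm start |
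| above $1.4969\ldots$ | converges from every direction |

**Our contribution:**

- We prove this phase diagram, including the failure statements. For example, batches of size $1.5n$ need no initialization step, although no single batch determines the signal.
- We give matching upper and lower bounds on the number of measurements used from a random start. The cheapest choice is $m=o(n)$, which reaches accuracy $\varepsilon$ after $(1+o(1))\,n\big(\frac{4}{3\pi-8}\log n+4\log\frac1\varepsilon\big)$ measurements.
- We show that the band $(2n/3,\,4n/3)$ persists when measurements are reused. Outside it, a fixed set of $O(n)$ measurements gives exact recovery from a warm start.

Sections 2 and 3 fix the notation and the algorithm. Section 4 treats fresh batches and Section 5 treats reuse. The remaining proofs are in the appendices.

### 1.1 Related Work

**Large batches.** Waldspurger [2] proved convergence without resampling from $O(n)$ measurements and a spectral start. Zhang [3] treated a random start with batches of size $n\,\mathrm{polylog}\,n$, and remarked that [1] gives no guidance on the batch size.

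The closest work is that of Chandrasekher, Pananjady and Thrampoulidis [4]. For real signals and sufficiently large $m/n$, they obtain sharp rates from a two-dimensional recursion with a finite-sample correction. For $m>n$, recursion (3) below is the complex analogue of theirs. None of these papers locates the critical batch sizes.

**Small batches.** For $m\le n$ the iteration is Wei's block Kaczmarz method [5]. In his Gaussian experiments, blocks of size $n/8$, $n/4$ and $n/2$ succeeded and blocks of size $n$ failed. He suggested conditioning as the cause.

For $m=1$ and real signals, Li, Gu and Lu [6] derived the limiting dynamics, and Tan and Vershynin [7] proved convergence from an arbitrary start. Our escape argument follows the drift-and-noise idea of [7]. For $m=1$ and complex signals, Huang and Wang [8] proved local convergence on a fixed data set.

**Related calculations.** Ma, Xu and Maleki [9] used elliptic integrals to find sharp local and global thresholds for a message passing algorithm. The factor $1/|m/n-1|$ below is the familiar "double descent" peak of least squares [10]. Here it multiplies a noise proportional to the current error, and so decides stability.

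## 2 Notation

We write $A^*$ for the adjoint, $A^\dagger$ for the pseudoinverse, and $\langle x,y\rangle=x^*y$. We let $\mathrm{Ph}(z)=z/|z|$, with $\mathrm{Ph}(0)=0$. Measurement vectors have independent complex Gaussian entries of variance 1, and $\|x_\star\|=1$.

The algorithm commutes with global phases. In a single step we may therefore write $x=\alpha x_\star+\beta u$, with $\alpha,\beta\ge0$ and $u\perp x_\star$ a unit vector. Put
$$r=\|x\|,\qquad t=\alpha^2/r^2,\qquad s=\sqrt{1-t},\qquad e=\min_\phi\|x-e^{i\phi}x_\star\|=\sqrt{(\alpha-1)^2+\beta^2}.$$
Thus $s$ is the distance used in [1], and $s\le e$. A subscript $k$ refers to the $k$th iterate, and a superscript $+$ to the next one.

Throughout, $n$ is large, $m/n\to\delta\in[0,\infty)$, and
$$\lambda=\min(m/n,1),\qquad \kappa=|m/n-1|.$$
Constants $c,C>0$ may depend on $\delta$ and other fixed parameters, except that $C$ in "$C\eta$" does not depend on $\eta$. We write whp for "with probability tending to 1".

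## 3 Algorithm

**Algorithm 1.** Given $x^0$, repeat for $k=0,1,\dots$:

1. Take a new Gaussian matrix $A\in\mathbb C^{m\times n}$, with rows $a_i^*$, and read $y=|Ax_\star|$.
2. Set $v=y\circ\mathrm{Ph}(Ax^k)$, the entrywise product.
3. Set $x^{k+1}=x^k+A^\dagger(v-Ax^k)$.

For $m\ge n$, step 3 is $x^{k+1}=A^\dagger v$, as in [1]. For $m<n$, it selects the least squares solution nearest to $x^k$. As in [1], we use the inequality
$$\big||z|\,\mathrm{Ph}(z')-z\big|\le2|z'-z|.\tag{1}$$

## 4 Main Results: Analysis

Define
$$g_0=1-\lambda+\frac{3\lambda}{2}\Big(1+\frac{16/\pi^2-1}{\kappa}\Big)^{-1/2},\qquad g_1=1-\frac{3\lambda}4+\frac{\lambda}{4\kappa}.$$
Then $g_0>1$ exactly when $\kappa>\kappa_*$, and $g_1<1$ exactly when $\kappa>1/3$.

**Theorem 4.1.** *Let $|\delta-1|>\kappa_*$ and $1/2\le\|x^0\|\le2$. Fix $\eta>0$ and put*
$$k_\varepsilon=\frac{\log n}{2\log g_0}+\frac{2\log(1/\varepsilon)}{\log(1/g_1)}.$$

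*(a) Whp, $e_k\le\varepsilon$ for all $\varepsilon\in(0,1)$ and all $k\ge(1+\eta)k_\varepsilon$.*

*(b) Suppose $\alpha_0=O_P(n^{-1/2})$, as for a random start. If $\varepsilon\le1/2$ and $\log(1/\varepsilon)=o(n)$, then whp $e_k>\varepsilon$ for all $k\le(1-\eta)k_\varepsilon$.*

The other regimes involve the elliptic integrals
$$E(t)=\int_0^{\pi/2}\sqrt{1-t\sin^2\phi}\,d\phi,\qquad B(t)=\int_0^{\pi/2}\frac{\cos^2\phi\,d\phi}{\sqrt{1-t\sin^2\phi}}.$$
Define the following functions of $t$:
$$h=\frac{E+B}2,\qquad q=\sqrt t\,h,\qquad \sigma^2=1-q^2-\frac{(1-t)E^2}4,\qquad \Lambda=\frac{\sigma^2}{\sigma^2+h^2-1}.$$
We will show that $\Lambda$ decreases strictly from $\kappa_*$ to $1/3$. For $|\delta-1|>1/3$, let $t_\delta$ solve $\Lambda(t_\delta)=|\delta-1|$, with $t_\delta=0$ if $|\delta-1|\ge\kappa_*$.

A *warm start* satisfies $t_0\ge\tau$ and $r_0=h(\tau)+o(1)$ for a fixed $\tau\in(t_\delta,1)$. The condition on $r_0$ is only a rescaling, and is irrelevant when $m\ge n$.

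**Theorem 4.2.** *Fix $\eta>0$.*

*(a) Let $|\delta-1|<1/3$ and $s_0>0$. With probability at least $1-e^{-cn}$, we have $t_k\le\eta$ whenever $C\log(2/s_0)\le k\le e^{cn}$.*

*(b) Let $1/3<|\delta-1|<\kappa_*$. If $t_0\le\tau$ for a fixed $\tau<t_\delta$, the conclusion of (a) holds. From a warm start, $e_k\to0$ geometrically whp.*

In the inner band, then, even an exponentially accurate start ends up nearly orthogonal to the signal.

**Corollary 4.3.** *If $m=o(n)$, then $mk_\varepsilon=(1+o(1))\,n\big(\frac4{3\pi-8}\log n+4\log\frac1\varepsilon\big)$. Both constants are strictly larger for every $\delta>0$ covered by Theorem 4.1.*

**Intuition and main difficulty.** The vector $v$ is a linear measurement of a mean vector $\mu$, plus uncorrelated noise of variance $\sigma^2$. Least squares amplifies this noise by $\lambda/\kappa$. The pull of $\mu$ beats the noise when $\kappa>\Lambda(t)$, and the monotonicity of $\Lambda$ leaves only two thresholds.

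The errors must be controlled relative to the current distance. The mean must also be known accurately enough to follow an overlap of size $n^{-1/2}$. The next three lemmas, proved in Appendix A, supply this.

**Lemma 4.4.** *Let $\mu=\mathbb E\big[a\,|a^*x_\star|\,\mathrm{Ph}(a^*x)\big]$.*

*(i) $\mu=q(t)x_\star+\frac12sE(t)u$, and so $\|\mu\|^2=1-\sigma^2$.*

*(ii) $q$ increases from 0 to 1, $h$ decreases strictly from $3\pi/8$ to 1, and $\sigma$ decreases. Also $cs\le\sigma\le Cs$. As $s\to0$, we have $\sigma/s\to1/2$ and $1-q=O(s^2)$.*

*(iii) $\Lambda$ decreases strictly from $\Lambda(0)=\kappa_*$ to $\Lambda(1^-)=1/3$.*

For $\delta\ne1$, put
$$V=\mathrm{span}(x_\star,u),\qquad w=\mu-x,\qquad \nu=\lambda/\kappa,\qquad \ell^2=(1-\lambda)^2\|w\|^2+\sigma^2.$$

**Lemma 4.5.** *Let $\delta\neq1$ and fix $x\ne0$. Then*
$$x^+=x+\lambda w+p+d,\qquad p\in V,\quad d\perp V,\quad \|d\|^2=\nu\ell^2+\rho.\tag{2}$$
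*Here $\mathbb Ep=0$, $|\mathbb E\rho|\le C\lambda n^{-1/2}\ell^2$ and $\mathbb E|\langle x_\star,p\rangle|^2\ge c\lambda\ell^2/n$. For each fixed $j$, the $L^j$ norms of $\|p\|$ and $\rho$ are at most $C\ell\sqrt{\lambda/n}$ and $C\ell^2\sqrt{\lambda/n}$.*

Primes on $\alpha,\beta,r,t,s,e$ denote the values obtained from (2) by setting $p=0$ and $\rho=0$. Since $\nu\ell^2=\lambda(1-\lambda)\|w\|^2+\lambda\sigma^2/\kappa$, they satisfy
$$\alpha'=(1-\lambda)\alpha+\lambda q(t),\qquad r'^2=(1-\lambda)r^2+\lambda R(t)^2,\tag{3}$$
where
$$R^2=1+\Big(\frac1\kappa-1\Big)\sigma^2=h^2+\sigma^2\Big(\frac1\kappa-\frac1\Lambda\Big).\tag{4}$$

**Lemma 4.6.** *Let $\delta>0$ and fix $\eta>0$. There is $\vartheta>0$ such that, for each unit vector $\bar u\perp x_\star$, the following holds with probability at least $1-e^{-cn}$. Every nonzero $x=\alpha x_\star+\beta u$ with $\|u-\bar u\|\le\vartheta$ satisfies*
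$$|\alpha^+-\alpha'|+|\beta^+-\beta'|\le\eta\beta'\quad(\delta\ne1),\qquad \beta^+\ge s\max(1,\alpha^+)/\eta\quad(\delta=1).\tag{5}$$

### 4.1 Failure

*Proof of the failure statements in Theorem 4.2.* In case (a), put $\tau=1$. We may assume $0<\eta\le\tau$.

First let $\delta\ne1$. The function $(\alpha,z)\mapsto\alpha^2/z$ is convex, so (3) gives $t'\le(1-\lambda)t+\lambda th^2/R^2$. For $t\le\tau$ we have $\Lambda(t)\ge\kappa+c$. By (4),
$$s'^2\ge s^2+\frac{\lambda t\sigma^2}{R^2}\Big(\frac1\kappa-\frac1\Lambda\Big)\ge(1+c_1t)s^2.$$
Hence, for any fixed $\eta'>0$, inequality (5) with a small enough tolerance implies
$$(s^+)^2\ge(1-\eta')(1+c_1t)s^2.\tag{6}$$
If $\delta=1$, inequality (5) with tolerance $\eta''$ gives $(s^+)^2\ge s^2/(1-t+\eta''^2)$. This also implies (6), with $c_1=1$.

Choose $\eta'$ small. When $\eta/2\le t\le\tau$, (6) multiplies $s^2$ by at least $1+c_1\eta/4$. When $t<\eta/2$, it gives $t^+\le\eta$. So $t$ falls below $\eta$ within $C\log(2/s_0)$ steps and stays there. A union bound over exponentially many steps finishes the proof. ∎

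### 4.2 Convergence

Say that a sequence of states *follows (3) within $\theta$* if, for all $j<k$,
$$\begin{aligned}\alpha_k&\ge(1-\lambda)^{k-j}\alpha_j+\sum_{i=j}^{k-1}\lambda(1-\lambda)^{k-1-i}q(t_i)-\theta,\\ \Big|r_k^2&-(1-\lambda)^{k-j}r_j^2-\sum_{i=j}^{k-1}\lambda(1-\lambda)^{k-1-i}R(t_i)^2\Big|\le\theta.\end{aligned}\tag{7}$$
Let $\bar R=\max(R,1)$. This function is nonincreasing, and $\bar R(t)<h(t)$ whenever $t<1$ and $\kappa>\Lambda(t)$.

**Lemma 4.7.** *Let $|\delta-1|>1/3$. Fix $\tau\in(t_\delta,1)$ and $\epsilon_0>0$. There are $T,\theta>0$ with the following property. Any sequence that follows (3) within $\theta$, and starts with $\alpha\ge q(\tau)-\theta$ and $r\le h(\tau)+\theta$, has $e\le\epsilon_0$ after $\lceil T/\lambda\rceil$ steps.*

*Proof.* We may replace $\kappa$ by its limit in $R$, absorbing the difference into $\theta$. Call $\tau_1$ *reached* if, for some $T$ and all small $\theta$, every such sequence has $t\ge\tau_1$ from step $T/\lambda$ on.

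Choose $\tau_1\in(t_\delta,\tau)$ with $\bar R(\tau_1)<h(\tau)$. If all earlier $t_i$ are at least $\tau_1$, then (7) gives $\alpha_k\ge q(\tau_1)-C\theta$ and $r_k\le h(\tau)+C\theta$. Since $h(\tau_1)>h(\tau)$, this implies $t_k>\tau_1$. By induction, $\tau_1$ is reached.

If any value $\tau_1$ is reached, then for each $\eta>0$ and small enough $\theta$, (7) gives
$$\alpha\ge q(\tau_1)-\eta,\qquad r\le\bar R(\tau_1)+\eta$$
after a further $O(1/\lambda)$ steps. So every number below $\tau_1h(\tau_1)^2/\bar R(\tau_1)^2$ is reached. Since $h/\bar R$ is continuous and exceeds 1 on $(t_\delta,1)$, the reached values have supremum 1. The displayed bounds then make $e^2=r^2-2\alpha+1$ as small as we wish. ∎

*Proof of Theorem 4.1 and of the warm start statement in Theorem 4.2.* It suffices to prove the bounds with $C\eta$ in place of $\eta$, for small $\eta$.

**Step 1: the iterates follow (3).** Stop the process if $r$ leaves $[1/3,3]$. By (2),
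$$\alpha^+\ge\alpha'+\mathrm{Re}\langle x_\star,p\rangle,\qquad (r^+)^2=r'^2+2\,\mathrm{Re}\langle x+\lambda w,p\rangle+\|p\|^2+\rho.$$
The error terms have conditional mean $O(\lambda n^{-1/2})$ and conditional variance $O(\lambda/n)$. By Doob's inequality, whp all their partial sums up to time $n^{1/4}/\lambda$ are $o(1)$. Summation by parts gives (7) with $\theta=o(1)$ on this interval. Since $\pi/4\le R\le\sqrt2$, whp the process is not stopped there.

**Step 2: local convergence.** As $e\to0$, (2) and Lemma 4.4 give
$$e'^2=(1-\lambda)e^2+\lambda\big(\|\mu-x_\star\|^2+\sigma^2/\kappa\big)=(1-\lambda)(\alpha-1)^2+(g_1+o(\lambda))\beta^2.\tag{8}$$
Also $\ell\le Ce$. So there is $\epsilon_1\in(0,1/2)$ such that $\mathbb E(e^+)^2\le(g_1+\eta\lambda)e^2$ whenever $e\le\epsilon_1$.

Suppose $e\le\epsilon_0$ at a stopping time $k_2$. The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-\epsilon_0^2/\epsilon_1^2$,
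$$e_k^2\le\epsilon_1^2(g_1+\eta\lambda)^{k-k_2}\qquad\text{for all }k\ge k_2.\tag{9}$$
Since $\epsilon_0$ is arbitrary, Step 1 and Lemma 4.7 prove the warm start statement.

**Step 3: escape from small overlap.** Now let $|\delta-1|>\kappa_*$ and $\zeta_k=\langle x_\star,x^k\rangle$. By Lemma 4.5,
$$\mathbb E[\zeta_{k+1}\mid x^k]=\gamma_k\zeta_k,\qquad \gamma_k=1-\lambda+\lambda h(t_k)/r_k.$$
By (7), $r_k\le\bar R(0)+\eta<h(0)$ from some time $k_0=O(1/\lambda)$ on. Fix a small constant $a>0$, and let $k_1$ be the first $k\ge k_0$ with $\alpha_k\ge a$.

For $k_0<k<k_1$ we have $t_k\le9a^2$ and $r_k\le R(0)+\eta$. The second bound is immediate if $\kappa\le1$. If $\kappa>1$, it follows from $r_k=R(t_{k-1})+o(1)$. Therefore
$$\gamma_k\ge g_0-C\eta\lambda\ge1+c\lambda.$$
Below we also stop the process if these bounds fail, which has probability $o(1)$.

Put $L=(\log n)^{1/4}$ and $N=\lceil(\log n)^{3/4}/\lambda\rceil$. From time $k_0+1$, run until $|\zeta|\ge L/\sqrt n$, but for at most $N$ steps. Let $N'$ be the number of steps taken. Each step increases $\mathbb E|\zeta|^2$ by at least $c\lambda/n$. By the fourth moment bound, the largest squared noise increment has mean at most $C\sqrt N\lambda/n$. If $|\zeta|$ starts below $L/\sqrt n$, optional stopping gives
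$$c\lambda\,\mathbb EN'\le C\big(L^2+\lambda\sqrt N\big).$$
Thus $N'<N$ whp.

From then until $k_1$, the ratio of $\zeta_k$ to the product of the intervening $\gamma_j$ is a martingale. Its total variance is at most
$$\frac{C\lambda}n\sum_{j\ge1}(1+c\lambda)^{-2j}\le\frac Cn.$$
Its modulus starts at $L/\sqrt n$ or more, so whp it stays above $1/\sqrt n$. Hence
$$k_1\le(1+C\eta)\frac{\log n}{2\log g_0}.$$
At time $k_1$, Lemma 4.7 applies with a small $\tau>0$. Take $k_2=k_1+\lceil T/\lambda\rceil$ in (9). Since $T/\lambda=o(k_\varepsilon)$ and $\epsilon_0$ is arbitrary, part (a) follows.

**Step 4: the lower bound.** Start the same martingale at time 0. Before $k_0$ we have $|\log\gamma_k|\le C\lambda$, so its supremum up to $k_1$ is $O_P(n^{-1/2})$. In particular, whp $\alpha_k<a$ for all $k<k_1$. Then (7) gives $\gamma_k\le g_0+C\eta\lambda$ for $k_0\le k<k_1$, provided $\lambda k_0$ is large and $a$ is small. It follows that whp
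$$k_1\ge(1-C\eta)\frac{\log n}{2\log g_0}.$$
Up to and including time $k_1$ we have $\alpha\le Ca$, so $e>1/2$ and $\beta\ge1/4$.

By (2), $\beta^+\ge6^{-\lambda}\beta+\mathrm{Re}\langle u,p\rangle$ while $r\le3$. As in Step 1, whp $\beta_k\ge c$ for $k_1\le k\le k_2$.

After $k_2$, use $Y=\beta^2+\frac{1-\lambda}2(\alpha-1)^2$, stopping if $e$ exceeds $\epsilon_1$. In this region $c\ell^2\le Y\le e^2$. From (8) and $\alpha'-1=(1-\lambda)(\alpha-1)+O(\lambda\beta^2)$, its predicted value is
$$Y'=(g_1+o(\lambda))\beta^2+(1+\lambda^2)\tfrac{1-\lambda}2(\alpha-1)^2.$$
The difference $Y^+-Y'$ is the sum of $\rho$, a term $O(\|p\|^2)$, and a real-linear function of $p$ of norm $O(\sqrt Y)$. For small $\epsilon_1$ we obtain
$$Y_{k+1}/Y_k\ge g_1-\eta\lambda+X_k,$$
where the $X_k$ are martingale differences of variance $O(\lambda/n)$.

Over $k_\varepsilon=o(n/\lambda)$ steps, whp all partial sums of $X_k$ and of $X_k^2$ are $o(1)$. Taking logarithms gives $e_k^2\ge c(g_1-\eta\lambda)^{k-k_1}$ for $k_1\le k\le k_\varepsilon$. Together with the bound on $k_1$, this proves part (b). ∎

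*Proof of Corollary 4.3.* If $\delta=0$, then $\log g_0\sim(3\pi/8-1)\lambda$ and $\log(1/g_1)\sim\lambda/2$. For $\delta>0$ we must check, in the limit, that $\log g_0<(3\pi/8-1)\delta$ and $g_1>e^{-\delta/2}$.

For $\delta<1$, these follow from $\kappa<1$ and $g_1\ge1-\delta/2+\delta^2/4$.

For $\delta>1$, the function $g_1e^{\delta/2}=\delta e^{\delta/2}/(4(\delta-1))$ is smallest at $\delta=2$, where it exceeds 1. Also $3\pi/8-1>0.178$. We have $\log g_0<0.22$ for $1.49<\delta\le2.3$, and $\log g_0<0.406$ for larger $\delta$. ∎

## 5 Reusing a Fixed Set of Measurements

Now draw a *pool* of $M$ measurements once. In step 1 of Algorithm 1, use a uniformly random $m$-element subset of the pool, chosen independently at each iteration. The start may depend on the pool, so a spectral start is allowed.

**Theorem 5.1.** *Let $\delta>0$ and fix $\eta>0$. If $M\ge Cn$, then with probability at least $1-e^{-cn}$ the pool has the following property. The probabilities below refer only to the subsets.*

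*(a) If $|\delta-1|>1/3$, then from every warm start with a given $\tau$, with probability at least $1-\eta$,*
$$e_k^2\le C(g_1+\eta)^k\quad\text{for all }k.$$

*(b) If $|\delta-1|<1/3$, then for every start with $s_0>0$, every $k$ with $C\log(2/s_0)\le k\le e^{cn}$, and every $\varepsilon>0$,*
$$\mathbb P(s_k\le\varepsilon)\le C\varepsilon+e^{-cn}.$$

The proof, in Appendix B, shows that at every point most subsets behave like fresh batches. For (b) it must also exclude rare subsets that cancel almost all of the error. We make no claim about random starts on a fixed pool outside the inner band.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.4

Write $|z|=\frac14\int_0^{2\pi}|\mathrm{Re}(e^{i\phi}z)|\,d\phi$. Standard real normals with correlation $\varrho$ satisfy $\mathbb E|gg'|=\frac2\pi(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho)$. For a unit vector $x$, with $\varrho=\sqrt t\sin\phi$, this gives
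$$F(t):=\mathbb E|a^*x_\star||a^*x|=\frac12\int_0^{\pi/2}\big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\big)\,d\phi=\frac{E+tB}2.$$
The last step is an integration by parts.

In this subsection primes denote derivatives. Integrating the $\phi$-derivative of $\sin\phi\cos\phi/\sqrt{1-t\sin^2\phi}$ gives $E'=-B/2-tB'$. Hence $F'=B/4$.

As in [3], $\mu$ is the gradient of $x\mapsto\mathbb E|a^*x_\star||a^*x|=\|x\|F(t(x))$. At a unit vector this gradient is $\frac E2x+\frac B2\sqrt t\,x_\star$, which proves (i).

Expanding the integral gives $B=\frac\pi4\,{}_2F_1(\frac12,\frac12;2;t)$. So the Taylor coefficients of $B'$ are positive, with successive ratios
$$\frac{(j+3/2)^2}{(j+1)(j+3)}<1.$$
Thus $(1-t)B'$ is positive and decreasing. Its limit at 1 is zero, because $B(1)=1$ is finite. As $B$ increases, $\psi=2(1-t)B'/B$ decreases from $1/4$ to 0.

With $H=E+B=2h$, we have
$$H'=-\tfrac12B(1-\psi),\qquad \big((1-t)B\big)'=-\tfrac12B(2-\psi).\tag{10}$$
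Since $\sigma^2+h^2-1=(1-t)B(H+E)/4$,
$$1-\Lambda=\frac{H-2}{(1-t)B}\cdot\Big(1+\frac{2-E}{H+E}\Big).$$
The second factor increases strictly to $4/3$, because $E$ and $H$ decrease.

For the first factor, use the monotone form of l'Hôpital's rule [11]: if $f(1)=g(1)=0$, $g'\ne0$ and $f'/g'$ increases, then $f/g$ increases. By (10), the ratio of derivatives is $(1-\psi)/(2-\psi)$, which increases to $1/2$. So $1-\Lambda$ increases strictly to $2/3$. The values $E(0)=\pi/2$ and $B(0)=\pi/4$ give $\Lambda(0)=\kappa_*$. This proves (iii).

Finally, (10) gives $0<-h'\le B/4<h/2$. Hence $q^2=th^2$ increases and $1-q=O(s^2)$. The formula $\sigma^2=\Lambda\cdot(1-t)B\cdot(H+E)/4$ is a product of positive decreasing functions, and gives the remaining claims in (ii). ∎

### A.2 Proof of Lemma 4.5

**The mean.** Let $c_i$ be the $i$th column of $A^\dagger$. Unitary invariance gives
$$\mathbb E[c_i\mid a_i]=\mathbb E\big[(AA^\dagger)_{ii}\mid a_i\big]\,\frac{a_i}{\|a_i\|^2}.$$
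The scalar factor depends only on $\|a_i\|$ and has mean $\min(m,n)/m$. The vector $a_i(v_i-a_i^*x)/\|a_i\|^2$ depends only on the direction of $a_i$ and has mean $w/n$. Length and direction are independent. Summing over $i$ gives $\mathbb E(x^+-x)=\lambda w$, so $\mathbb Ep=0$.

**Reduction to three dimensions.** Split $A=[G,W]$ along $V\oplus V^\perp$, using the basis $x_\star,u$ of $V$. Put
$$Z=[G,\ (v-A\mu)/\sigma]\in\mathbb C^{m\times3},\qquad b=((1-\lambda)w,\ \sigma)\in\mathbb C^3,$$
omitting the last coordinate if $\sigma=0$. Then $\|b\|=\ell$, $Z$ is independent of $W$, and $\mathbb EZ^*Z=mI$. By (1) and Lemma 4.4, the independent rows of $Z$ are sub-Gaussian with an absolute constant.

Identify $p$ with $(p,0)\in\mathbb C^3$. The $V$-component of $x^+-x$ is $\lambda w+p$, so the other component is $d=W^\dagger Z(b-p)$. Thus
$$\|d\|^2=(b-p)^*S(b-p),\qquad S=Z^*(WW^*)^\dagger Z=:\nu I+\Delta.\tag{11}$$

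If $\delta<1$, then $p$ minimizes $\|\lambda w+p\|^2+\|d\|^2$. If $\delta>1$, then $p$ minimizes $(b-p)^*\tilde S(b-p)$, where
$$\tilde S=\frac{Z^*(I-WW^\dagger)Z}{m-n+2}=:I+\tilde\Delta.$$
Let a subscript $V$ select the first two coordinates. Using $\nu(1-\lambda)=\lambda$ in the first case, the normal equations give
$$p=(I+S_V)^{-1}(\Delta b)_V\quad(\delta<1),\qquad p=\tilde S_V^{-1}(\tilde\Delta b)_V\quad(\delta>1).\tag{12}$$

**Upper bounds.** Let $\Gamma_j$ denote a Gamma variable of shape $j$. For a fixed unit vector $b_0$, unitary invariance gives $b_0^*Sb_0=\|Zb_0\|^2X$, with $X$ independent of $Z$. The diagonal entries of an inverse Gram matrix are inverse squared distances from one vector to the span of the others. Hence
$$X\sim\frac1{\Gamma_{n-m-1}}\quad(\delta<1),\qquad X\sim\frac{\mathrm{Beta}(n-2,\,m-n+2)}{\Gamma_{m-n+3}}\quad(\delta>1),$$
with independent factors. The same representation holds for $\tilde S$, with $X\sim\mathrm{Beta}(m-n+2,n-2)/(m-n+2)$.

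In each fixed $L^j$, the relative fluctuations of $\|Zb_0\|^2$ and $X$ are $O(m^{-1/2})$ and $O(n^{-1/2})$. By polarization, $\Delta$ and $\tilde\Delta$ have $L^j$ norms $O(\sqrt{\lambda/n})$. Also $\mathbb E\Delta=O(\lambda/n)$.

We have $\|(I+S_V)^{-1}\|\le1$. The matrix $\tilde S_V$ is a normalized $2\times2$ Wishart matrix with $m-n+2$ degrees of freedom, so its inverse has bounded moments of each fixed order. Now (12) gives the bound on $p$. By (11),
$$\rho=b^*\Delta b+O\big(\|S\|\,\|p\|\,(\ell+\|p\|)\big),$$
and $\|S\|$ has $L^j$ norm $O(\lambda)$. This gives both bounds on $\rho$.

**Variance lower bound.** Up to an $L^2$ error $O(\ell\lambda/n)$, the variable $\langle x_\star,p\rangle$ equals $(1-\lambda)(\Delta b)_1$ or $(\tilde\Delta b)_1$. Its variance can only decrease on taking the conditional expectation given $G$. For the leading term, that expectation is a constant plus a multiple of order $1/n$ of
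$$\sum_{i=1}^m U_i,\qquad U_i=\overline{Z_{i1}}\,(Zb)_i.$$
Each $U_i$ is homogeneous of degree 2 in the $i$th row of $G$. The squared length of that row is $\Gamma_2$ and is independent of its direction. Conditioning on the direction gives $\mathrm{Var}\,U_i\ge\mathbb E|U_i|^2/3$.

Finally, $(Zb)_i$ has second moment $\ell^2$ and fourth moment $O(\ell^4)$. For small $c$, the event $|Z_{i1}|\le c$ carries at most half of that second moment. So $\mathbb E|U_i|^2\ge c\ell^2$, and the variance is at least $cm\ell^2/n^2\ge c\lambda\ell^2/n$. ∎

### A.3 Proof of Lemma 4.6

All probabilistic statements here fail with probability at most $e^{-cn}$. We use three consequences of the Marchenko–Pastur and Bai–Yin laws [12] and Gaussian concentration of singular values:

- $\|A\|\le C\sqrt n$.
- If $\delta\ne1$, then $\|A^\dagger\|,\|W^\dagger\|\le C/\sqrt n$.
- If $\delta=1$ and $\epsilon>0$ is small and fixed, the $\lceil\epsilon n\rceil$ smallest nonzero singular values of $W$ are at most $C\epsilon\sqrt n$, with $C$ absolute.

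We may assume $s>0$. The case $s=0$ is trivial for $\delta=1$ and otherwise follows by continuity.

Let $\bar x=\alpha x_\star+\beta\bar u$. Define $V,G,W,\mu$ from $\bar x$, but keep the vector $v$ of $x$. Call the resulting matrix $Z(s,u)=[G,(v-A\mu)/\sigma]$.

**Claim.** *Given $\eta'>0$, there are $\vartheta>0$ and a finite set of values $s_j>0$, independent of $n$, such that every $Z(s,u)$ with $\|u-\bar u\|\le\vartheta$ is within $\eta'\sqrt n$ of some $Z(s_j,\bar u)$.*

To prove this, put
$$f_s(z,w)=\frac{|z|\,\mathrm{Ph}(\sqrt{1-s^2}\,z+sw)-z}{s},\qquad f_0(z,w)=i\,\mathrm{Ph}(z)\,\mathrm{Im}\big(w\,\overline{\mathrm{Ph}(z)}\big).$$
The last column of $Z(s,u)$ is
$$\frac s\sigma\Big(f_s(Ax_\star,Au)-A\,\frac{\mu-x_\star}s\Big).$$
The coefficients $s/\sigma$ and $(\mu-x_\star)/s$ extend continuously to $s\in[0,1]$. So only $f_s$ needs attention.

By (1), $|f_s(z,w)|\le2(|z|+|w|)$. Fix $\bar s\in[0,1]$. For almost every $(z,w)$, the function $f$ is continuous at $(\bar s,z,w)$. By dominated convergence, its oscillation when $s$ and $w$ move by at most $\theta$ has Gaussian mean square tending to 0 with $\theta$. Bernstein's inequality then handles all rows with $|a_i^*(u-\bar u)|\le\theta$.

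There are at most $C\vartheta^2n/\theta^2$ other rows. Let $G_i$ be the $i$th row of $G$. For any fixed $L$, these rows contribute at most
$$C\Big(\frac{L\vartheta^2n}{\theta^2}+\sum_i\|G_i\|^2\,1\{\|G_i\|^2>L\}+\vartheta^2n\Big)$$
to the squared difference. By Bernstein's inequality again, this is an arbitrarily small multiple of $n$ if $L$ is large and then $\vartheta$ is small. Compactness of $[0,1]$ proves the claim, replacing the centre $\bar s=0$ by a nearby positive value.

**The case $\delta\ne1$.** At each $Z(s_j,\bar u)$, the representations in A.2 and the exponential tails of their factors give $\|\Delta\|\le\eta'$, and $\|\tilde\Delta\|\le\eta'$ if $\delta>1$. By the claim, these bounds hold with $C\eta'$ for all $Z(s,u)$.

Identities (11) and (12) are algebraic, and apply to $\bar x+A^\dagger(v-A\bar x)$. They give $\|p\|\le C\eta'\ell$ and $|\rho|\le C\eta'\ell^2$. Here $\ell\le C\beta'$, since $\beta'^2\ge\nu\ell^2$.

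That vector differs from $x^+$ by $\beta(I-A^\dagger A)(u-\bar u)$. The difference vanishes if $\delta>1$. If $\delta<1$, its norm is at most $\vartheta\beta\le C\vartheta\beta'$. This proves (5).

**The case $\delta=1$.** Let $Q$ project onto the left singular vectors for the $\lceil\epsilon n\rceil$ smallest nonzero singular values of $W$. It is a uniformly random projection independent of $G$. Hence $Z^*QZ\succeq\frac12\epsilon nI$ at each $Z(s_j,\bar u)$. Taking $\eta'$ small, we get $Z^*QZ\succeq\frac14\epsilon nI$ at all $Z(s,u)$.

The residual $v-Ax^+$ is orthogonal to the range of $W$. Therefore
$$QWx^+_{V^\perp}=QZ\,(\mu-x_V^+,\ \sigma).$$
Since $\|QW\|\le C\epsilon\sqrt n$ and $\sigma,\|\mu\|\le1$,
$$\beta^+\ge c\,\epsilon^{-1/2}\sqrt{\sigma^2+\|\mu-x_V^+\|^2}\ge c\,\epsilon^{-1/2}s\max(1,\alpha^+),$$
with absolute constants. Take $\epsilon$ small. ∎

## B Proofs for Section 5

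**Most subsets are good at every point.** Fix a tolerance in (5) and a number $\eta'>0$. For a given $\bar u$, let $U$ be the fraction of $m$-subsets on which the event of Lemma 4.6 fails. Put $J=\lfloor M/m\rfloor$.

As in Hoeffding [13], $U$ is an average over permutations of the mean of $J$ independent indicators. Each has probability at most $e^{-cn}$. Convexity gives $\mathbb Ee^{cnJU}\le2^J$, so
$$\mathbb P(U>\eta')\le2^Je^{-cnJ\eta'}.$$
Take a union bound over a $\vartheta$-net of size at most $(3/\vartheta)^{2n}$. If $M\ge Cn$, then with probability at least $1-e^{-n}$:

(G) For every $x\neq0$, inequality (5) holds for all but a fraction $\eta'$ of the subsets.

**Proof of Theorem 5.1(a).** We may assume $g_1+\eta<1$. By (1), every subset satisfies $e^+\le\chi e$, where $\chi=1+2\|A\|\|A^\dagger\|$.

For a Gaussian batch, $\mathbb P(\chi>C_0)\le e^{-cn}$, with $C_0$ depending only on $\delta$. Also $\mathbb E\chi^4\le n^C$, since $\|A^\dagger\|_F^2$ is a sum of $\min(m,n)$ variables distributed as $1/\Gamma_{|m-n|+1}$. By the Cauchy–Schwarz and Markov inequalities, the average of $\chi^21\{\chi>C_0\}$ over subsets is $o(1)$, with probability at least $1-e^{-cn}$.

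Combine this with (G) and (8). If $\epsilon_1$, the tolerance and $\eta'$ are small, every $x$ with $e\le\epsilon_1$ satisfies
$$\mathbb E(e^+)^2\le\big(g_1+\eta/2+C_0^2\eta'+o(1)\big)e^2\le(g_1+\eta)e^2.$$
Choose $\epsilon_0^2=\eta\epsilon_1^2/2$, and take $T,\theta$ from Lemma 4.7. Since $\delta>0$, the number $\lceil T/\lambda\rceil$ is bounded. After reducing the tolerance and $\eta'$, these first steps follow (3) within $\theta$ with probability at least $1-\eta/2$. They end with $e\le\epsilon_0$. The maximal inequality used for (9) finishes the proof. ∎

**Proof of Theorem 5.1(b).** We first show that there is $c_0>0$, independent of $M$ and $\eta'$, such that for every $x$ with $s>0$,
$$s^+\ge c_0s\quad\text{for all but a fraction }e^{-cn}\text{ of the subsets.}\tag{13}$$
By Markov's inequality, we may restrict to subsets with $\|A\|\le C\sqrt n$ and $\|y\|^2\ge cn$. Put $z_\star=Ax_\star$, $z=Ax/r$, $b_i=\overline{z_{\star i}}\,z_i$, and
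$$D=\sum_i|b_i|-\Big|\sum_ib_i\Big|.$$
Write $z=\gamma z_\star+z_\perp$ with $z_\perp\perp z_\star$. Then $z_\perp$ lies in the range of $A$, and $\|z_\perp\|\le s\|A\|$. Since $v-Ax^+$ is orthogonal to that range,
$$\sum_i|b_i|=\langle z,v\rangle\le|\gamma|\,\|y\|^2+|\langle z_\perp,Ax^+\rangle|\le\Big|\sum_ib_i\Big|+Cns\beta^+.$$
Testing against $z_\star$ in the same way gives $\alpha^+\le1+C\beta^+$. So (13) follows once $D\ge cns^2$.

Consider a single Gaussian row and any $|\omega|=1$. For a small absolute constant $c_2$,
$$\mathbb P\big(|b_i|\ge c_2,\ |\mathrm{Ph}(b_i)-\omega|\ge c_2s\big)\ge0.99.\tag{14}$$
Indeed, $|b_i|$ is a product of two standard Gaussian moduli. Given $z_{\star i}$, the variable $\mathrm{Im}\big(\bar\omega\,\overline{\mathrm{Ph}(z_{\star i})}\,z_i\big)$ is normal with variance $s^2/2$. If the second condition fails and $|z_i|\le3$, this variable has modulus at most $3c_2s$.

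Sets defined by a bounded number of polynomial inequalities of bounded degree in $O(n)$ real parameters have VC dimension $O(n)$ [14]. The events in (14) are of this kind. By the Vapnik–Chervonenkis inequality, with probability at least $1-e^{-cn}$, each of them contains at least $0.98M$ rows of the pool, for all $x$ and $\omega$ at once.

Now draw the subset one pair $(i,j)$ at a time, assuming $M\ge10m$. Apply the last statement with $\omega=\mathrm{Ph}(b_i)$ for the second member. Given the earlier pairs, with probability at least $0.88^2>3/4$,
$$|b_i|+|b_j|-|b_i+b_j|\ge\tfrac14\min(|b_i|,|b_j|)\,|\mathrm{Ph}(b_i)-\mathrm{Ph}(b_j)|^2\ge\tfrac14c_2^3s^2.$$
By the triangle inequality, $D$ is at least the sum of the left sides. A Chernoff bound gives $D\ge cns^2$ except with probability $e^{-cn}$. This proves (13).

Kill the chain at the first step that violates (13), and set $1/s=0$ from then on. When $s\le1/2$, (G) and (6) give $s^+\ge(1+c)s$ with probability at least $1-\eta'$. For $\eta'$ small compared with $c_0$, every state therefore satisfies
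$$\mathbb E\,\frac1{s^+}\le\frac{1-c'}{s}+\frac2{c_0}$$
for some $c'>0$. Hence $\mathbb E(1/s_k)\le C$ for $k\ge C\log(2/s_0)$. The chain is killed by time $k$ with probability at most $ke^{-cn}$. Markov's inequality completes the proof, after reducing $c$. ∎
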